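\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MP}{\mu_{\mathrm{MP}_\gamma}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the Marchenko--Pastur law for the Hadamard product
of independent sample covariance matrices in a quadratic regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\in\R^{n\times d}$ and $Y\in\R^{n\times p}$ be independent, each with
i.i.d.\ centered entries of variance one, where $d,p\to\infty$ and
$\frac{n}{dp}\to\gamma>0$. This note gives a short, self-contained proof that
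the empirical eigenvalue distribution of $\frac1dXX^\top\odot\frac1pYY^\top$
tends almost surely to the Marchenko--Pastur law of shape $\gamma$, provided
that the entries have bounded fourth moments or that their laws do not depend
on $n$. The first case contains the theorem of Abou Assaly and Benigni. The
second shows that, for fixed laws, no fourth moment is needed.
\end{abstract}

\section{Introduction and main results}

The spectrum of a large sample covariance matrix $\frac1dXX^\top$, with
$X\in\R^{n\times d}$ and $\frac nd\to\gamma$, was described by Marchenko and
Pastur \cite{MP67}. For i.i.d.\ entries with a fixed centered law of variance
one, the limiting eigenvalue distribution is
\begin{equation}\label{eq:mp}
\MP(\dd\lambda)=\Big(1-\frac1\gamma\Big)_+\delta_0(\dd\lambda)
+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\gamma\lambda}\,
\mathbf 1_{[\lambda_-,\lambda_+]}(\lambda)\,\dd\lambda,
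\qquad \lambda_\pm=(1\pm\sqrt\gamma)^2.
\end{equation}
Motivated by the Neural Tangent Kernel, Abou Assaly and Benigni \cite{AB25}
found the same limit, when $n$ is of order $dp$, for
\begin{equation}\label{eq:M}
M=\frac1dXX^\top\odot\frac1pYY^\top .
\end{equation}
Here $\odot$ is the entrywise product, and $X\in\R^{n\times d}$ and
$Y\in\R^{n\times p}$ are independent matrices, each with i.i.d.\ entries. Their
proof counts graphs for the expected moments, counts them again for the
variances, and then truncates the entries.

Other proofs use the fact that $M$ is a Gram matrix of tensor products, a model
studied by Ambainis, Harrow and Hastings \cite{AHH12}. Benigni and Zaklani
\cite{BeZ26} bound the variance of quadratic forms in these tensors by a
cumulant expansion and apply the theorem of Bai and Zhou \cite{BZ08}, a route
suggested in \cite{AB25}. Under a fourth-order condition they obtain almost sure
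convergence, with correlations allowed and no constraint on $\frac pd$. Earlier,
Lytova \cite{Lyt18} had treated identically distributed factors, bounding the
quadratic forms by a martingale moment inequality. The shortest proof that we
can assemble from the literature adapts her bound \cite[Lemma 3.3]{Lyt18} and
follows it with Yaskov's proof of the Marchenko--Pastur theorem \cite{Yas16}.

We work under the following assumptions. All matrices are defined on one
probability space, with arbitrary dependence between different values of $n$.

\begin{ass}\label{ass1}
The entries of $X$ and $Y$ are centered, with fixed variances
$\sigma_x^2,\sigma_y^2\in(0,\infty)$, and at least one of the following holds:
\begin{itemize}
\item[(a)] $\E[X_{11}^4]$ and $\E[Y_{11}^4]$ are bounded uniformly in $n$;
\item[(b)] the laws of $X_{11}$ and $Y_{11}$ do not depend on $n$.
\end{itemize}
\end{ass}

\begin{ass}\label{ass2}
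As $n\to\infty$, we have $d\to\infty$, $p\to\infty$ and
$\frac{n}{dp}\to\gamma\in(0,\infty)$.
\end{ass}

\begin{thm}\label{theo}
Let $\mu_n$ be the empirical eigenvalue distribution of
$\frac{1}{\sigma_x^2\sigma_y^2}M$. If Assumptions \ref{ass1} and \ref{ass2}
hold, then almost surely $\mu_n\to\MP$ weakly.
\end{thm}

The hypotheses of \cite[Theorem 1.3]{AB25} are case (a) together with
$\frac n{dp}\to\gamma$ and $\frac pd\to a>0$, which force $d,p\to\infty$.
Theorem \ref{theo} therefore gives both parts of that result. Case (b) answers
the question, raised in \cite{AB25}, of whether a fourth moment is necessary.

Our argument is a form of the classical leave-one-out method, and it is shorter
than the route through \cite{Lyt18,Yas16} in two places.
\begin{itemize}
\item In \cite{Yas16} the limiting equation is derived for the expected Stieltjes
transform at a complex point. This takes several estimates on complex
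resolvents, a prior concentration step to pass expectations through a fraction,
and a subsequence argument with a choice of root. Here one deterministic real
inequality, Proposition \ref{prop1}, replaces these steps. A concentration
inequality enters only at the end, to turn convergence in mean into almost sure
convergence.
\item We measure quadratic forms in $L^1$, where the error is subadditive under
tensor products by the triangle inequality (Proposition \ref{prop2}). This
replaces the martingale inequality of \cite{Lyt18} and the cumulant expansion of
\cite{BeZ26}. Fourth moments play no role in it, and the entries are never
truncated.
\end{itemize}
Several ingredients are borrowed. Freezing one tensor factor at a time comes
from \cite{Lyt18}. The quantity \eqref{eq:eps} is an $L^1$ version of condition
(A) in \cite{Yas16}, and the splitting in Proposition \ref{prop3} is also used
there. The function $1-g_n$ below is the $\eta$-transform of Tulino and Verd\'u
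\cite{TV04}, and its exact expression through leave-one-out quadratic forms was
used by Tse and Hanly \cite{TH99}. No theorem on random matrices is invoked in
the proof.

\section{Proof of the main result}

Proposition \ref{prop1} compares $\mu_n$ with $\MP$, with an error given by
quadratic forms. Proposition \ref{prop2} reduces these forms to a single row of
$X$ or $Y$, and Proposition \ref{prop3} treats that row.

By scaling, take $\sigma_x=\sigma_y=1$. Write $N=dp$ and $\gamma_n=n/N$, and let
$\mathcal A_m$ be the set of real symmetric $m\times m$ matrices $A$ with
$0\preceq A\preceq I$. Let $x_i\in\R^d$ and $y_i\in\R^p$ be the rows of $X$ and
$Y$, viewed as column vectors. The vectors $z_i=x_i\otimes y_i\in\R^N$ are
i.i.d., and
\[
M_{ij}=\frac1N\langle x_i,x_j\rangle\langle y_i,y_j\rangle
=\frac1N\langle z_i,z_j\rangle .
\]
Hence $M$ and $S=\frac1N\sum_{i=1}^nz_iz_i^\top$ have the same nonzero
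eigenvalues, with multiplicities. For $t>0$, set
\[
g_n=\int\frac{t\lambda}{1+t\lambda}\,\mu_n(\dd\lambda),\qquad
g=\int\frac{t\lambda}{1+t\lambda}\,\MP(\dd\lambda).
\]
Both numbers lie in $[0,1)$, and zero eigenvalues contribute nothing to them.
The matrices
\[
R=(I+tS)^{-1},\qquad R_i=\Big(I+\frac tN\sum_{j\ne i}z_jz_j^\top\Big)^{-1}
\]
belong to $\mathcal A_N$ and satisfy
\begin{gather}
ng_n=\Tr(tSR)=N-\Tr R,\label{eq:trace}\\
R_i-R=R_i(R^{-1}-R_i^{-1})R=\frac tN\,R_iz_iz_i^\top R.\label{eq:res}
\end{gather}
Thus $R_i-R$ has rank at most one. Its eigenvalues lie in $[-1,1]$, so
\begin{equation}\label{eq:rank}
|\Tr R_i-\Tr R|\leqslant1 .
\end{equation}

\begin{prop}\label{prop1}
For every $t>0$ and every realization of $z_1,\dots,z_n$,
\[
|g_n-g|\leqslant t\bigg(\frac1{n}\sum_{i=1}^n
\frac{|z_i^\top R_iz_i-\Tr R_i|}{N}+\frac1N+|\gamma_n-\gamma|\bigg).
\]
\end{prop}

\begin{proof}
Let $P(u)=u-t(1-u)(1-\gamma u)$. We show that $|P(g_n)|$ lies between the two
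sides.

Put $h_i=\frac tNz_i^\top Rz_i$ and $q_i=\frac1Nz_i^\top R_iz_i\geqslant0$.
Multiplying \eqref{eq:res} by $\frac tNz_i^\top$ on the left and by $z_i$ on the
right gives $tq_i-h_i=tq_ih_i$. Therefore $h_i=tq_i(1-h_i)$ and
$0\leqslant h_i<1$. By \eqref{eq:trace}, the average of the $h_i$ is $g_n$, so
\[
P(g_n)=\frac tn\sum_{i=1}^n(1-h_i)\big(q_i-(1-\gamma g_n)\big).
\]
Again by \eqref{eq:trace},
\[
q_i-(1-\gamma g_n)=\frac{z_i^\top R_iz_i-\Tr R_i}{N}
+\frac{\Tr R_i-\Tr R}{N}+(\gamma-\gamma_n)g_n .
\]
With \eqref{eq:rank}, this bounds $|P(g_n)|$ by the right-hand side of the claim.

Next let $c=1+\gamma+\frac1t>2\sqrt\gamma$, so that $P(u)=-t(\gamma u^2-cu+1)$.
By \eqref{eq:mp}, the substitution $\lambda=1+\gamma+s$ turns $g$ into the
standard semicircle integral
\[
g=\frac1{2\pi\gamma}\int_{-2\sqrt\gamma}^{2\sqrt\gamma}
\frac{\sqrt{4\gamma-s^2}}{c+s}\,\dd s=\frac{c-\sqrt{c^2-4\gamma}}{2\gamma}.
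\]
So $P(g)=0$, that is, $g=t(1-g)(1-\gamma g)$. Since $0\leqslant g<1$, this
forces $\gamma g\leqslant1$. Finally,
\[
P(g_n)=P(g_n)-P(g)=(g_n-g)\big[1+t(1-\gamma g)+t\gamma(1-g_n)\big],
\]
and the bracket is at least $1$. Hence $|g_n-g|\leqslant|P(g_n)|$.
\end{proof}

To control the quadratic forms, define, for a random vector $w\in\R^m$ with
$\E\|w\|^2=m$,
\begin{equation}\label{eq:eps}
\eps(w)=\sup_{A\in\mathcal A_m}\frac1m\,\E\big|w^\top Aw-\Tr A\big| .
\end{equation}

\begin{prop}\label{prop2}
If $x\in\R^d$ and $y\in\R^p$ are independent, with $\E\|x\|^2=d$ and
$\E\|y\|^2=p$, then
\[
\eps(x\otimes y)\leqslant\eps(x)+\eps(y).
\]
\end{prop}

\begin{proof}
Cut $A\in\mathcal A_{dp}$ into $p\times p$ blocks $A^{jk}$,
$1\leqslant j,k\leqslant d$, and consider the symmetric matrices
\[
B=\big(y^\top A^{jk}y\big)_{j,k}\in\R^{d\times d},\qquad
D=\sum_{j=1}^dA^{jj}\in\R^{p\times p}.
\]
Since $u^\top Bu=(u\otimes y)^\top A(u\otimes y)$ for $u\in\R^d$, we have
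$0\preceq B\preceq\|y\|^2I$. Since $A^{jj}\in\mathcal A_p$, we have
$0\preceq D\preceq dI$. Moreover $\Tr B=y^\top Dy$ and $\Tr D=\Tr A$, so
\[
(x\otimes y)^\top A(x\otimes y)-\Tr A
=\big(x^\top Bx-\Tr B\big)+\big(y^\top Dy-\Tr D\big).
\]
Conditioning on $y$ shows that the first term has $L^1$ norm at most
$d\,\eps(x)\,\E\|y\|^2=dp\,\eps(x)$. The second has $L^1$ norm at most
$dp\,\eps(y)$.
\end{proof}

\begin{prop}\label{prop3}
If $w\in\R^m$ has independent centered entries of variance one, then
\[
\eps(w)\leqslant\sqrt{\frac2m}+\E\bigg|\frac{\|w\|^2}{m}-1\bigg| .
\]
\end{prop}

\begin{proof}
For $A\in\mathcal A_m$, write
\[
w^\top Aw-\Tr A=2\sum_{j<k}A_{jk}w_jw_k+\sum_jA_{jj}(w_j^2-1).
\]
The products $w_jw_k$, $j<k$, are orthonormal in $L^2$. The first term therefore
has second moment $4\sum_{j<k}A_{jk}^2\leqslant2\Tr A^2\leqslant2m$, and $L^1$
norm at most $\sqrt{2m}$.

The $L^1$ norm of the second term is a convex function of
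$(A_{jj})_j\in[0,1]^m$, so it is largest at a vertex of this cube. There the
term equals $\sum_{j\in J}(w_j^2-1)$ for some set $J$, which is the conditional
expectation of $\|w\|^2-m$ given $(w_j)_{j\in J}$. By Jensen's inequality its
$L^1$ norm is at most $\E\big|\|w\|^2-m\big|$.
\end{proof}

It remains to put the three inequalities together.

\begin{proof}[Proof of Theorem \ref{theo}]
The quantity $\E\big|\frac1d\|x_1\|^2-1\big|$ tends to $0$. In case (a) it is at
most $(\E[X_{11}^4]/d)^{1/2}$, and in case (b) this is the law of large numbers
in $L^1$. By Proposition \ref{prop3}, $\eps(x_1)\to0$, and likewise
$\eps(y_1)\to0$. Since $R_i\in\mathcal A_N$ is independent of $z_i$,
Propositions \ref{prop1} and \ref{prop2} give, for each $t>0$,
\begin{equation}\label{eq:mean}
\E|g_n-g|\leqslant t\Big(\eps(x_1)+\eps(y_1)+\frac1N+|\gamma_n-\gamma|\Big)
\xrightarrow[n\to\infty]{}0 .
\end{equation}

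We now use the bounded differences inequality \cite{McD89}: if a measurable
function $F$ of $n$ independent random vectors changes by at most $\kappa$ when
any one of them is replaced, then
$\mathbb P(|F-\E F|\geqslant\delta)\leqslant2e^{-2\delta^2/(n\kappa^2)}$ for all
$\delta>0$. Replacing $z_i$ leaves $R_i$ unchanged, so by \eqref{eq:trace} and
\eqref{eq:rank} it changes $g_n$ by at most $2/n$. Thus
\[
\mathbb P\big(|g_n-\E g_n|\geqslant\delta\big)\leqslant2e^{-n\delta^2/2},
\]
and $g_n\to g$ almost surely by \eqref{eq:mean} and the Borel--Cantelli lemma.

Let $f_t(\lambda)=\frac1{1+t\lambda}$, so that $\int f_t\,\dd\mu_n=1-g_n$. On a
single event of probability one, $\int f\,\dd\mu_n\to\int f\,\dd\MP$ for every
$f=f_t$ with $t>0$ rational, and hence for every $f$ in the uniformly closed
linear span of these functions. This closed span is an algebra, because
$(t-s)f_sf_t=tf_t-sf_s$ and $f_s\to f_t$ uniformly as $s\to t$. It contains
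$f_1$, which is injective and never zero. By the Stone--Weierstrass theorem it
contains every continuous function on $[0,\infty)$ vanishing at infinity. So
almost surely $\mu_n\to\MP$ vaguely, and the convergence is weak because all
these measures are probability measures.
\end{proof}

\end{document}
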